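# THE COST OF LOCAL REUSE CERTIFICATION FROM ONE INTERPOLATION FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set function of degree $h$ is determined by its values on sets of size at most $h$. When these values are seen only through Bernoulli rewards, deciding whether a size $k$ target lies above or below a threshold takes order $L_h(k)^2\Delta^{-2}\log(1/\delta)$ observations. This is the main theorem of *Certifying Reuse for LLM Components from Local Interventions*. We give a simpler proof. Lagrange interpolation in one variable supplies the recovery weights, the amplification $L_h(k)$, and the hard instances in closed form. The weights are integers, so an unweighted vote attains the upper bound. One application of Cauchy–Schwarz at a fixed time gives the lower bound for all sequential procedures. The argument covers every nontrivial threshold and shows that the cost is incurred with high probability as well as in expectation.

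## 1 INTRODUCTION

An evaluator who can test only small combinations of components must extrapolate to judge a large one. Extrapolation magnifies sampling noise, and the natural question is how many observations are needed to compensate.

Anonymous (2027), called the source paper below, answers this question for functions of bounded degree. Its Theorem 3 gives matching bounds in terms of an amplification factor computed in its Theorem 2. The proof obtains the recovery weights from Möbius inversion and an alternating binomial identity. It defines hard instances by prescribing local values and extending them. It then uses a Bernoulli divergence estimate, the chain rule for relative entropy in a stopped adaptive experiment, and data processing.

None of these steps is needed. After averaging over sets of equal size, the problem is to extrapolate a polynomial in one variable from $0,1,\dots,h$ to $k$. The worst case is the polynomial that alternates between $+1$ and $-1$ at those points. For $h=2$ it is $2x^2-4x+1$, and its value at $8$ is the amplification $97$ in the source paper's running example.

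This note contributes the following.

- We read the weights and the hard instances from one Lagrange formula. The formula also shows that the hard instances stay in the required range, a point the source paper asserts without argument.
- We prove the upper bound with an exactly proportional allocation and an unweighted sum.
- We prove the sequential lower bound from the variance of a likelihood ratio on finitely many bits. It uses no information theory and no identity for stopping times.

No result of the source paper is assumed. Beyond Lagrange interpolation and Cauchy–Schwarz, the only imported result is Hoeffding's inequality.

## 2 RELATED WORK

The problem and its answer are due to Anonymous (2027). So are the two underlying ideas of sampling in proportion to the absolute weights and perturbing local means along their signs. The weights also occur in truncated anchored decompositions (Xu & Rahman, 2004). Our contribution is the route to the theorem.

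Averaging over sets of equal size is the symmetrization of Minsky & Papert (1969). Reduction to one variable underlies approximate inclusion–exclusion (Linial & Nisan, 1990), and Sherstov (2018) bounds the growth of Boolean polynomials outside a Hamming ball. The closest statistical precedent is Hoel & Levine (1964), who extrapolate a univariate polynomial by allocating observations according to absolute Lagrange coefficients, with an alternating polynomial as the extremal object. We apply that viewpoint to the symmetrized set function.

Lower bounds on expected sample size usually pass through relative entropy (Wald, 1947; Kaufmann et al., 2016). We use the second moment inequality of Hammersley (1950) and Chapman & Robbins (1951), together with the standard device of cutting a sequential test at a fixed time. These tools are classical. Here the extremal polynomial lets a single second moment bound serve every query, which makes adaptivity harmless.

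## 3 LOCAL QUERIES AND THE TARGET DECISION

Let $B$ be a finite set. A function $f$ on subsets of $B$ has *degree at most $h$* if it is a linear combination of the functions $S\mapsto\mathbf 1\{R\subseteq S\}$ with $|R|\le h$. Fix a target $U\subseteq B$ of size $k>h$, a threshold $\tau$, and a gap $\Delta>0$.

An *instance* is a function of degree at most $h$ with values in $[1/4,3/4]$ and $|f(U)-\tau|\ge\Delta$. We assume

$$[\tau-\Delta,\ \tau+\Delta]\subseteq[1/4,\ 3/4],$$

since otherwise at most one side of the threshold is possible and there is nothing to decide.

A query names a set $T\subseteq B$ with $|T|\le h$ and receives a fresh Bernoulli reward of mean $f(T)$. A procedure may randomize, choose queries adaptively, and decide when to stop. Let $N$ be its number of queries. For $0<\delta<1/2$, it is *$\delta$ reliable* if on every instance it stops and reports the correct side of $\tau$ with probability at least $1-\delta$.

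For $T\subseteq U$ with $|T|\le h$, define

$$\lambda_T=(-1)^{h-|T|}\binom{k-|T|-1}{h-|T|},\qquad L=L_h(k)=\sum_T|\lambda_T|=\sum_{t=0}^h\binom kt\binom{k-t-1}{h-t}.$$

Sums over $T$ always run over these sets. Logarithms are natural.

## 4 THE STATISTICAL COST OF LOCAL EVIDENCE

### 4.1 ONE FORMULA GIVES THE WEIGHTS AND THE WORST CASE

We need an identity that recovers the target, and a function that is small on every allowed query but large at the target.

**Theorem 1** (Recovery and an extremal function).

*(a) Every $f$ of degree at most $h$ satisfies $f(U)=\sum_T\lambda_Tf(T)$.*

*(b) There is a function $g$ of degree at most $h$ such that $|g(S)|=1$ whenever $|S|\le h$, $\ |g(S)|\le L$ for all $S\subseteq B$, and $g(U)=L$.*

Part (a) interpolates the averages of $f$ over subsets of $U$ of each size. Part (b) interpolates alternating signs. Appendix A.1 proves both.

### 4.2 THE AMPLIFICATION DETERMINES THE SAMPLE COMPLEXITY

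The identity gives a test, and the extremal function shows that no procedure improves on its order.

**Theorem 2** (Matching bounds; Theorem 3 of the source paper). *In the setting of Section 3, the following hold.*

*(a) There is a nonadaptive $\delta$ reliable procedure that samples each $T$ exactly in proportion to $|\lambda_T|$ and uses*

$$N\le\frac{L^2}{2\Delta^2}\log\frac1\delta+L\le\frac{L^2}{\Delta^2}\log\frac1\delta .$$

*(b) There is an instance on which every $\delta$ reliable procedure satisfies*

$$\mathbb EN\ge\frac3{64}\Big(\frac12-\delta\Big)^3\,\frac{L^2}{\Delta^2}\log\frac1\delta .$$

*For $\delta$ bounded away from $1/2$, the optimal worst case cost is therefore $\Theta\big(L_h(k)^2\Delta^{-2}\log(1/\delta)\big)$, uniformly in $h$, $k$, $|B|$, $\tau$, and $\Delta$.*

The test adds rewards with the signs of their weights. The hard pair is $\tau\pm\Delta g/L$, whose targets differ by $2\Delta$ while their local means differ by only $2\Delta/L$. Appendices A.2 and A.3 give the proofs.

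## 5 DISCUSSION AND CONCLUSION

The amplification is the value at $k$ of an alternating interpolant, and both sides of the theorem follow from that description.

We have not optimized constants. At $\tau=1/2$, the source paper's entropy calculation gives a better constant in the expectation bound, and its bound also vanishes as $\delta\to1/2$. Our argument gives a tail bound in return. Setting $n=\log(1/\delta)/(2c)$ in (3) below shows that, on the hard instance,

$$\mathbb P\Big(N\le\frac{3L^2}{128\Delta^2}\log\frac1\delta\Big)\le2\delta+\delta^{1/4}.$$

For small $\delta$, nearly every run is therefore long.

The reduction to one variable also explains the benefit of larger queries, since any $h+1$ set sizes can serve as interpolation points. For $h=2$ and $k=8$, the sizes $0,4,7$ give absolute weight $\frac17+\frac23+\frac{32}{21}=\frac73$. This is the value that the source paper obtains from a linear program over all 255 proper subsets.

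## AI USE STATEMENT

An AI system wrote this note and its proofs. They have not been formally verified.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF THEOREM 1

The Lagrange basis for the points $0,\dots,h$ is

$$\ell_t(x)=(-1)^{h-t}\prod_{j=0}^{t-1}\frac{x-j}{t-j}\ \prod_{j=t+1}^{h}\frac{x-j}{j-t}.\tag{1}$$

At $x=k$ the two products are $\binom kt$ and $\binom{k-t-1}{h-t}$. Hence $\ell_t(k)=\binom kt\lambda_T$ when $|T|=t$.

(a) Let $p(t)$ be the average of $f$ over the size $t$ subsets of $U$, for $0\le t\le k$. The average of $\mathbf 1\{R\subseteq\cdot\}$ is $\binom t{|R|}/\binom k{|R|}$ if $R\subseteq U$ and zero otherwise. So $p$ is a polynomial of degree at most $h$, and

$$f(U)=p(k)=\sum_{t=0}^h\ell_t(k)\,p(t)=\sum_T\lambda_Tf(T).$$

(b) Put $q=\sum_{t=0}^h(-1)^{h-t}\ell_t$ and $g(S)=q(|S\cap U|)$. Since $|S\cap U|$ is a sum of indicators, $g$ has degree at most $h$. The polynomial $q$ equals $\pm1$ at $0,\dots,h$, and $q(k)=L$. For $x\ge h$, every factor of the two products in (1) is nonnegative and increasing. Thus $q$ is nondecreasing from $q(h)=1$ to $q(k)=L$, which gives $|g|\le L$. ∎

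### A.2 PROOF OF THEOREM 2(a)

Hoeffding (1963, Theorem 2) states the following. If $V$ is a sum of $N$ independent variables, each confined to an interval of length one, then $\mathbb P(V-\mathbb EV\ge u)$ and $\mathbb P(V-\mathbb EV\le-u)$ are each at most $e^{-2u^2/N}$ for $u>0$.

Let $m=\lceil L\log(1/\delta)/(2\Delta^2)\rceil$. Query each $T$ exactly $m|\lambda_T|$ times, so $N=mL$. Let $V$ be the sum of all rewards, each taken with the sign of its $\lambda_T$. Report "above" exactly when $V>m\tau$.

By Theorem 1(a), $\mathbb EV=mf(U)$. An error requires a deviation of at least $m\Delta$ in one fixed direction, which has probability at most $e^{-2m\Delta^2/L}\le\delta$. The bounds on $N$ follow from the choice of $m$ and from $L\ge1$, $\Delta\le1/4$, and $\delta<1/2$. ∎

### A.3 PROOF OF THEOREM 2(b)

By Theorem 1(b), the functions $f_\pm=\tau\pm\Delta g/L$ are instances with $f_\pm(U)=\tau\pm\Delta$. Write $\mathbb P_\pm$ for the corresponding laws. At any allowed query, their means $u=f_+(T)$ and $v=f_-(T)$ differ by $2\Delta/L$, and $v(1-v)\ge3/16$. Therefore

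$$\frac{u^2}{v}+\frac{(1-u)^2}{1-v}=1+\frac{(u-v)^2}{v(1-v)}\le1+c,\qquad c=\frac{64\Delta^2}{3L^2}.\tag{2}$$

Fix an integer $n\ge0$ and record the first $n$ rewards, padding with queries to $\varnothing$ if the procedure stops early. Given the procedure's random seed, let $Z$ be the probability of the recorded bit string under $f_+$ divided by its probability under $f_-$. Then $\mathbb E_-Z=1$. Each reward multiplies $Z$ by $u/v$ or $(1-u)/(1-v)$, and so multiplies its second moment under $\mathbb P_-$ by at most $1+c$, whichever query was chosen. Hence $\mathbb E_-(Z-1)^2\le e^{cn}-1$.

Let $A$ be the event that the procedure reports "above" within $n$ queries. It is determined by the seed and the recorded bits. Reliability gives $\mathbb P_-(A)\le\delta$ and $\mathbb P_+(N\le n)\le\delta+\mathbb P_+(A)$. Since $\mathbb P_+(A)=\mathbb P_-(A)+\mathbb E_-[(Z-1)\mathbf 1_A]$, Cauchy–Schwarz yields

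$$\mathbb P_+(N\le n)\le2\delta+\sqrt{\delta\,(e^{cn}-1)}.\tag{3}$$

Rounding down extends (3) to all real $n\ge0$.

Put $\eta=1/2-\delta$ and choose $n$ so that the square root equals $\eta$. Then $\mathbb P_+(N>n)\ge\eta$, and

$$\mathbb E_+N\ge\eta n=\frac\eta c\log\Big(1+\frac{\eta^2}\delta\Big)\ge\frac{\eta^3}c\log\frac1\delta .$$

The last step uses $\log(1+\eta^2x)\ge\eta^2\log(1+x)$, which holds by concavity. ∎

## B FURTHER PROPERTIES OF THE WEIGHTS

The remaining assertions of the source paper's Theorem 2 are not needed above, but they follow quickly.

Since $L_h(k)=q(k)$, formula (1) shows that $L_h$ is a polynomial in $k$ of degree $h$ with leading coefficient $\sum_t1/(t!\,(h-t)!)=2^h/h!$. Thus $L_h(k)=\Theta(k^h)$ for fixed $h$. Interpolating alternating signs gives $L_1(k)=2k-1$ and $L_2(k)=2k^2-4k+1$.

The weights are also unique. Suppose two recovery formulas on sets of size at most $h$ differ, and let $R$ be an inclusion maximal set at which their weights differ. They then return different values on $\mathbf 1\{R\subseteq\cdot\}$, so they cannot both be correct.
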